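\documentclass[12pt,fleqn,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\calb}{\mathcal B}
\newcommand{\caln}{\mathcal N}
\newcommand{\calo}{\mathcal O}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{The transpose-free complexity of Schatten norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many forward matrix-vector products $x\mapsto Ax$ are needed to estimate the Schatten-$p$ norm of an $n\times n$ matrix to relative accuracy $\eps$ when $A^\top$ cannot be applied. Halikias, Hochstenbach, and Townsend proved a lower bound of $\Omega(\eps^{-2})$ and asked for stronger, $p$-dependent bounds against adaptive algorithms. We give matching upper and lower bounds for every fixed $p>0$, jointly in $n$ and $\eps$. If $p$ is an even integer, the complexity is of order $\min\{n,\,\eps^{-2}+n^{1-4/p}\eps^{-4/p}\}$. For every other $p$, it is of order $\min\{n,\,n/(\eps\log^p n)^{\min\{1,4/p\}}\}$. In particular, the nuclear norm costs $\Theta(\min\{n,\,n/(\eps\log n)\})$ products. The lower bounds hold for randomized adaptive algorithms, and they are attained by non-adaptive Gaussian queries.
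\end{abstract}

\section{Introduction}\label{sec:intro}
Many linear operators are available only as a routine or an experiment that maps $x$ to $Ax$. Finite-difference Jacobians and operators observed through input-output data are typical examples, and neither comes with an adjoint. Singular values are hard to reach in this situation, because the usual methods iterate with $A^\top\!A$. We ask what it costs to estimate their most common summaries, the Schatten norms
\[
\|A\|_{S_p}=\big(\textstyle\sum_i\sigma_i(A)^p\big)^{1/p},\qquad 0<p<\infty.
\]
For $p<1$ this is a quasi-norm, which makes no difference below.

We use the \emph{transpose-free} (TF) model of Halikias, Hochstenbach, and Townsend~\cite{HHT}. An algorithm submits vectors $x_1,\dots,x_q$ and receives the matrix-vector products (matvecs) $Ax_1,\dots,Ax_q$. It may be randomized and adaptive, and only the number of matvecs is charged. Let $Q_p(n,\eps)$ be the smallest $q$ for which some TF algorithm returns $\wh a$ satisfying
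\[
\big|\,\wh a-\|A\|_{S_p}\big|\le\eps\,\|A\|_{S_p}
\]
with probability at least $\tfrac23$, for each $A\in\R^{n\times n}$. Reading all columns shows that $Q_p(n,\eps)\le n$.

It is proved in~\cite[Thm.~7.1, Cor.~7.3]{HHT} that there are constants $\eta,c,C>0$ such that
\begin{equation}\label{eq:hht}
Q_p(n,\eps)\ge c\,\eps^{-2}\qquad\text{for }p\ge1,\quad\eps\le\eta,\quad n\ge C\eps^{-2}.
\end{equation}
This is sharp for the Frobenius norm, $p=2$. The hard matrices have rank one, so the bound reflects neither $p$ nor $n$. The concluding section of~\cite{HHT} asks for stronger bounds, and specifically for $p$-dependent bounds that allow adaptive queries. We answer this by finding the order of $Q_p(n,\eps)$ for all $p$.

Section~\ref{sec:review} reviews earlier results and the origins of our techniques. Section~\ref{sec:model} develops a general lower-bound criterion. We treat even $p$ in Section~\ref{sec:even} and all other $p$ in Section~\ref{sec:noneven}. Section~\ref{sec:conclusions} lists open problems.

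\medskip\noindent
{\bf Notation:} We fix $p\in(0,\infty)$ and $\eps_0\in(0,1)$, and put $\alpha=p/2$. Throughout, $0<\eps\le\eps_0$, and $n$ exceeds a constant depending on $p$ and $\eps_0$. Unless stated otherwise, all constants, including those in $\lesssim$, $\gtrsim$, and $\asymp$, depend only on $p$ and $\eps_0$. A \emph{Gaussian matrix} has i.i.d.\ $\caln(0,1)$ entries. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\tv$ for total variation distance, and $T_k$ for the Chebyshev polynomial of degree $k$.

\subsection{Main contributions}
Our main result is the following theorem. Table~\ref{tab:summary} compares it with earlier lower bounds.

\begin{theorem}\label{thm:main}
Fix $p\in(0,\infty)$ and $\eps_0\in(0,1)$. For all sufficiently large $n$, uniformly in $0<\eps\le\eps_0$,
\[
Q_p(n,\eps)\asymp
\begin{cases}
\min\big\{n,\ \eps^{-2}+n^{1-4/p}\,\eps^{-4/p}\big\}, & p\in\{2,4,6,\dots\},\\[2mm]
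\min\Big\{n,\ \dfrac{n}{\eps\,\log^p n}\Big\}, & p<4,\ p\ne2,\\[4mm]
\min\Big\{n,\ \dfrac{n}{\eps^{4/p}\,\log^4 n}\Big\}, & p>4,\ p\notin\{6,8,\dots\}.
\end{cases}
\]
The upper bounds are attained by non-adaptive Gaussian queries.
\end{theorem}

The proof has three parts.
\begin{enumerate}[leftmargin=*]
\item \textbf{Even exponents have a second, dimension-dependent barrier.} Theorem~\ref{thm:even-lower} adds the term $n^{1-4/p}\eps^{-4/p}$ to~\eqref{eq:hht}. Proposition~\ref{prop:even-upper} checks that a known type of estimator attains the sum.
\item \textbf{All other exponents need almost $n$ matvecs.} Theorem~\ref{thm:noneven-lower} gives a lower bound with the correct powers of $\log n$ and $\eps$. In particular, $\Omega(n)$ matvecs are needed as soon as $\eps\le\log^{-p}n$.
\item \textbf{The remaining logarithmic saving can be achieved.} Theorem~\ref{thm:noneven-upper} matches this lower bound with no assumption on the singular values. The estimator recovers $\log\det(I+sA^\top\!A)$ from a spherical integral of the responses.
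\end{enumerate}

\begin{table}[htbp]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
Exponent & Lower bound in~\cite{HHT} & From sketching, fixed $\eps$ & This work (tight)\\
\hline
$p=2,4$ & $\eps^{-2}$ & constant & $\eps^{-2}$\\
even $p\ge6$ & $\eps^{-2}$ & $n^{1-4/p}$ \cite{LNW,LW} & $\eps^{-2}+n^{1-4/p}\eps^{-4/p}$\\
non-even $p<4$ & $\eps^{-2}$ (for $p\ge1$) & $n/(\log n)^{C(p,\eps)}$ \cite{Yang} & $n/(\eps\log^p n)$\\
non-even $p>4$ & $\eps^{-2}$ & $n/(\log n)^{C(p,\eps)}$ \cite{Yang} & $n/(\eps^{4/p}\log^4 n)$\\
\hline
\end{tabular}
\caption{Forward matvecs needed for the Schatten-$p$ norm, up to constants. All entries are capped at $n$.}
\label{tab:summary}
\end{table}

\section{A brief review of Schatten norm estimation}\label{sec:review}

\subsection{Linear sketches}
A non-adaptive TF algorithm with $q$ queries takes $nq$ linear measurements of $A$. As observed in~\cite{HHT}, sketching lower bounds therefore give non-adaptive TF lower bounds. For even $p$ and fixed accuracy, the optimal sketch dimension is of order $n^{2-4/p}$~\cite{LNW,LW}.

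For non-even $p$, the closest work is by Yang~\cite{Yang}. For fixed $\eps$, it places the sketch dimension between $n^2/(\log n)^{C(p,\eps)}$ and $\calo(n^2/(\log n)^{c(p)})$, with positive exponents that do not match. For $p=1$, its upper bound is $\calo(n^2(\log\log n)^2/\log n)$. Together with the standard rotation argument of Section~\ref{sec:rotation}, these lower bounds give the correct power of $n$ in Theorem~\ref{thm:main} for fixed $\eps$. They do not give the power of $\log n$ or the dependence on $\eps$, and our proofs do not use them.

\subsection{Covariance estimation}
If $G$ is Gaussian, the columns of $AG$ are samples from $\caln(0,AA^\top)$. For even $p$, Kong and Valiant~\cite{KV} estimate $\|A\|_{S_p}^p$ from such samples by averaging the cycle statistics of~\cite{LNW}. Their variance analysis is refined in~\cite{CC,HKLN}. Proposition~\ref{prop:even-upper} concerns a block version of this estimator and is included for completeness. Lower bounds for covariance estimation do not directly apply to TF algorithms, which see the queries as well as the responses.

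\subsection{Moment matching and spherical integrals}
Pairing moment-matched priors with polynomial approximation is a classical approach to nonsmooth functionals~\cite{LNS,WY}. It has been applied to Schatten norms~\cite{TV,Yang} and to spectra of quantum states~\cite{BST,Wang}. We take from~\cite{Yang} the idea of letting a single atom dominate the fractional moment of the priors.

Lemma~\ref{lem:row} adapts the truncated second-moment method for spiked covariance models; see~\cite{PWBM}. The statistic in Section~\ref{sec:logdet} is a rank-one spherical integral. The asymptotics of these integrals are studied in~\cite{GM}, and they occur as likelihood ratios in~\cite{OMH}. We prove directly the non-asymptotic estimates that we need.

\section{Query model and indistinguishability}\label{sec:model}
We will use four standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For $a\le b$, the singular values of an $a\times b$ Gaussian matrix all lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$~\cite{DS}.
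\item An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. This is the Gaussian Poincar\'e inequality~\cite{BLM}.
\item The inner product of two independent uniform unit vectors in $\R^{N+1}$ has density $c_N(1-\rho^2)^{(N-2)/2}$ on $(-1,1)$, where $c_N\le\sqrt N$.
\item If a polynomial of degree at most $r$ is bounded by $1$ on $[0,1]$, the absolute values of its coefficients sum to at most $T_r(3)\le6^r$. This follows from V.~A.~Markov's inequality~\cite{Rivlin}, by which they are dominated by those of $T_r(1-2y)$.
\end{enumerate}

\subsection{Rotational invariance and adaptivity}\label{sec:rotation}
Randomly rotating the input removes the benefit of adaptivity. This argument is well known; see~\cite{DEM,SWYZ} for close variants.

\begin{lemma}\label{lem:rotation}
Let $B$ be a random $n\times n$ matrix, let $U,V$ be Haar orthogonal, and let $W\in\R^{n\times q}$ be uniform among matrices with orthonormal columns, all independent. The output of a $q$-query TF algorithm on $UBV^\top$ can be simulated from $W^\top\!B^\top\!BW$ by a randomized procedure that does not depend on the law of $B$.
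\end{lemma}
\begin{proof}
Fix the internal randomness. By linearity, we may assume that there are exactly $q$ queries and that they are orthonormal. Put $w_i=V^\top x_i$, and condition on $U$ and $B$. Then $x_1,\dots,x_i$ are determined by $w_1,\dots,w_{i-1}$. By induction, given these vectors, $V^\top$ is a uniform isometry from $\{x_1,\dots,x_{i-1}\}^\perp$ to $\{w_1,\dots,w_{i-1}\}^\perp$. Hence $w_i$ is a uniform unit vector in the latter space.

The matrix of responses is therefore distributed as $UBW$, and the queries are functions of the responses. Given $BW$, the law of $UBW$ depends only on the Gram matrix of $BW$.
\end{proof}

\subsection{The mechanism behind indistinguishability}
Call $(\mu_0,\mu_1)$ a \emph{$(k,L)$-pair} if both are finitely supported probability measures on $(0,L]$ and their moments of orders $0,\dots,k-1$ agree. The next lemma shows that Gaussian rows hide which of the two measures supplied the scale of one additional row. The error decays geometrically in $k$, which will let us change many rows one at a time.

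\begin{lemma}\label{lem:row}
There is an absolute constant $C_0\ge1000$ with the following property. Let $N,q,k\ge1$ be integers, $L\ge1$, and $0\prec K\preceq I_q$, and let $(\mu_0,\mu_1)$ be a $(k,L)$-pair. Let $P_b$ be the law of $\Gamma^\top\Gamma+\theta\,\xi\xi^\top$, where the Gaussian matrix $\Gamma\in\R^{N\times q}$, $\xi\sim\caln(0,K)$, and $\theta\sim\mu_b$ are independent. Then
\[
\tv(P_0,P_1)\le\big(C_0L^2(q+k)/N\big)^{k/2}.
\]
\end{lemma}
\begin{proof}
Constants in this proof are absolute. We may assume $N\ge1000L^2(q+k)$. Let $\nu_b$ be the law of $\sqrt\theta\,\xi$, and let $f_b$ be its density relative to $\caln(0,I_q)$. Put
\[
\nu=\nu_1-\nu_0,\quad f=f_1-f_0,\quad z=\frac N{256L^2},\quad\calb=\Big\{x:\|x\|^2\le\frac N{16L}\Big\}.
\]
Under $\nu_b$, the variable $\|x\|^2/L$ is stochastically dominated by $\chi_q^2$. Hence
\begin{equation}\label{eq:tails}
\int e^{3\|x\|^2/(8L)}\,d|\nu|\le2^{q+1},\qquad\int_{\calb^c}e^{\|x\|^2/(4L)}\,d|\nu|\le2^{q+1}e^{-2z}.
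\end{equation}
Our assumption on $N$ also gives $4^q\le e^z$.

Stack the row $\sqrt\theta\,\xi^\top$ on top of $\Gamma$, and multiply on the left by an independent Haar matrix. The Gram matrix of the resulting $X\in\R^{(N+1)\times q}$ has law $P_b$. Relative to a Gaussian matrix, $X$ has density $\E_vf_b(X^\top v)$, where $v$ is a uniform unit vector. Splitting $f$ over $\calb$ and its complement and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:split}
2\,\tv(P_0,P_1)\le|\nu|(\calb^c)+\mathcal E^{1/2},\qquad\mathcal E=\E_X\big(\E_v(f\mathbf 1_\calb)(X^\top v)\big)^2,
\end{equation}
where $X$ is now Gaussian. Let $v'$ be an independent copy of $v$, and let $\rho=v^\top v'$. Given $v$ and $v'$, the pair $(X^\top v,X^\top v')$ has the following density relative to two independent standard Gaussian vectors:
\[
\Phi_\rho(x,y)=(1-\rho^2)^{-q/2}\exp\Big(\frac{2\rho\,x^\top y-\rho^2(\|x\|^2+\|y\|^2)}{2(1-\rho^2)}\Big).
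\]
Thus $\mathcal E=\int w(\rho)\iint_{\calb\times\calb}\Phi_\rho\,d\nu\,d\nu\,d\rho$, where $w$ is the density in (F3). Since $2|x^\top y|\le\|x\|^2+\|y\|^2$ and $N-2-q\ge N/2$,
\begin{equation}\label{eq:kernel}
w(\rho)\,\Phi_\rho(x,y)\le\sqrt N\,e^{-N\rho^2/4}\,e^{|\rho|(\|x\|^2+\|y\|^2)/2}.
\end{equation}
We split the integral over $\rho$ into two ranges.

{\bf Range 1:} $|\rho|>1/(2L)$. On $\calb\times\calb$, the last exponent in~\eqref{eq:kernel} is at most $|\rho|N/(16L)\le N\rho^2/8$. The contribution to $\mathcal E$ is at most
\[
4\int_{|\rho|>1/(2L)}\sqrt N\,e^{-N\rho^2/8}\,d\rho\lesssim e^{-N/(64L^2)}\le e^{-z}.
\]

{\bf Range 2:} $|\rho|\le1/(2L)$. By~\eqref{eq:tails} and~\eqref{eq:kernel}, replacing $\calb\times\calb$ by $\R^q\times\R^q$ changes the contribution by $\calo(4^qe^{-2z})=\calo(e^{-z})$. Let $\kappa_1,\dots,\kappa_q$ be the eigenvalues of $K$. A Gaussian integral in each eigendirection shows that, for independent $x\sim\caln(0,\theta K)$ and $y\sim\caln(0,\theta'K)$,
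\[
\E\,\Phi_\rho(x,y)=\prod_{i=1}^q\big(1-\rho^2(\theta\kappa_i-1)(\theta'\kappa_i-1)\big)^{-1/2}.
\]
Expand this in powers of $\rho^2$. The coefficient of $\rho^{2j}$ is a polynomial of degree at most $j$ in $\theta$, so for $j<k$ it vanishes on integration against $\mu_1-\mu_0$. Since $|\theta\kappa_i-1|\le L$, the series is majorized termwise by that of $(1-L^2\rho^2)^{-q/2}$. Taylor's remainder formula for the majorant, together with $L^2\rho^2\le\frac14$, gives
\[
\Big|\iint\Phi_\rho\,d\nu\,d\nu\Big|\le\frac{4\,((q+k)L^2\rho^2)^k}{k!\,(1-L^2\rho^2)^{q+k}}\le\frac{4\,((q+k)L^2\rho^2)^k}{k!}\,e^{N\rho^2/8}.
\]
Now use $\rho^{2k}/k!\le(16/N)^ke^{N\rho^2/16}$ and $w(\rho)\le\sqrt Ne^{-N\rho^2/4}$. The integral of the last display against $w$ is $\calo\big((16L^2(q+k)/N)^k\big)$.

Finally, $|\nu|(\calb^c)\le2e^{-z}\le2e^{-z/2}$ and $e^{-z}\le(k/z)^k$. The right-hand side of the inequality in~\eqref{eq:split} is therefore $\calo\big((256L^2(q+k)/N)^{k/2}\big)$. As $k\ge1$, the implied constant can be absorbed into $C_0$.
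\end{proof}

\subsection{Hard distributions}
Let $m=\lfloor n/2\rfloor$ and $D=\lfloor m/16\rfloor$, so that $D\asymp n$. Take integers $1\le N,d\le D$ and a $(k,L)$-pair with $L\ge1$. Under hypothesis $H_b$, $b\in\{0,1\}$, the input is $A=UBV^\top$. Here $U$ and $V$ are Haar orthogonal, and $B$ is the following block diagonal matrix, padded with zeros to size $n\times n$:
\begin{equation}\label{eq:hard}
\operatorname{diag}(B_0,B_1),\qquad B_0=\frac{G_0}{\sqrt m},\qquad B_1=\frac{\Theta^{1/2}G_1}{2\sqrt m}.
\end{equation}
The matrices $G_0\in\R^{N\times m}$ and $G_1\in\R^{d\times m}$ are Gaussian, $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_d)$ with $\theta_i\sim\mu_b$, and all of these variables are independent. The $p$th powers of the Schatten norms of the two blocks add exactly. Forward queries, however, see $B_1$ only through noise produced by $B_0$.

\begin{proposition}\label{prop:hidden}
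If $q+k\le N/(C_0L^2(10d)^{2/k})$, then the output laws of any $q$-query TF algorithm under $H_0$ and $H_1$ are within total variation distance $0.11$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:rotation}, it suffices to compare the laws of $M=W^\top\!B^\top\!BW$. Let $W_0$ and $W_1$ be the first and second blocks of $m$ rows of $W$, and let $J_i=W_i^\top W_i\preceq I$. We may write $W=G(G^\top G)^{-1/2}$ with $G$ Gaussian. Note that $q\le n/1000$. Applying (F1) with $t=\sqrt n/100$ to $G$ and its two blocks shows that $J_0,J_1\succeq\frac14I$ with probability at least $0.99$.

Condition on such a $W$. Then
\[
m\,J_0^{-1/2}MJ_0^{-1/2}=\Gamma^\top\Gamma+\sum_{i=1}^d\theta_i\,\xi_i\xi_i^\top,
\]
where $\Gamma=G_0W_0J_0^{-1/2}$ is Gaussian and the $\xi_i$ are independent $\caln(0,K)$ vectors. Their covariance $K=\frac14J_0^{-1/2}J_1J_0^{-1/2}$ satisfies $0\prec K\preceq I$. Change the laws of $\theta_1,\dots,\theta_d$ from $\mu_0$ to $\mu_1$ one at a time. At each step, the other $d-1$ summands are independent additive noise, which cannot increase total variation. By Lemma~\ref{lem:row}, the total change is at most $d\,(C_0L^2(q+k)/N)^{k/2}\le0.1$.
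\end{proof}

We next construct pairs whose moments of order $\alpha=p/2$ are far apart. Call an integer $k\ge1$ \emph{admissible} if either $\alpha$ is not an integer or $k=\alpha$.

\begin{lemma}\label{lem:priors}
For every $R\ge1$, there are $c,C>0$, depending only on $\alpha$ and $R$, such that for each admissible $k$ there is a $(k,k^2)$-pair $(\pi_0,\pi_1)$ with
\[
\int x^\alpha\,d\pi_1\ge R\int x^\alpha\,d\pi_0,\qquad\int x^\alpha\,d\pi_1\ge c,\qquad\int x^{2\alpha}\,d\pi_1\le C.
\]
\end{lemma}
\begin{proof}
Let $s=k+1$ if $\alpha$ is an integer, and $s=\lceil2\alpha\rceil+2$ otherwise. For $0<t\le\frac12$, take the nodes $z_j=t^{s-j}$, $0\le j<s$. If $\alpha$ is not an integer, add the nodes $1^2,2^2,\dots,k^2$. Define a signed measure on the nodes by
\[
\nu(\{x\})=x\prod_{x'\ne x}(1-x/x')^{-1}.
\]
This is a multiple of the divided difference on at least $k+1$ nodes, so it annihilates polynomials of degree less than $k$. We estimate its weights, with constants that depend only on $\alpha$.

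At $x=z_j$, the product of $|1-x/x'|$ over the smaller nodes is of order $t^{-j(j+1)/2}$. The product over the larger nodes lies between $2^{-s}\prod_{i\ge1}(1-\frac1{2i^2})>0$ and $1$. Therefore
\begin{equation}\label{eq:small-nodes}
z_j^\alpha\,|\nu(\{z_j\})|\asymp t^{e(j)},\qquad e(j)=(s-j)(1+\alpha)+\tfrac12j(j+1).
\end{equation}
At $x=i^2$, we use $i^2/z_j-1\ge i^2/(2z_j)$ and
\[
\prod_{1\le l\le k,\ l\ne i}\Big|1-\frac{i^2}{l^2}\Big|=\frac{(k-i)!\,(k+i)!}{2\,(k!)^2}\ge\frac12.
\]
These give $|\nu(\{i^2\})|\le2^{s+1}i^{2-2s}t^{e(s)}$. Since $2s\ge4\alpha+4$ when these nodes are present,
\begin{equation}\label{eq:large-nodes}
\textstyle\sum_{i=1}^k i^{4\alpha}\,|\nu(\{i^2\})|\lesssim t^{e(s)}.
\end{equation}

We have $e(j+1)-e(j)=j-\alpha$. Thus $j_*=\lceil\alpha\rceil<s$ is the unique minimizer of $e$ on $\{0,\dots,s\}$ in the non-integer case, and on $\{0,\dots,s-1\}$ in the integer case. By~\eqref{eq:small-nodes} and~\eqref{eq:large-nodes}, we can fix $t=t(\alpha,R)$ so small that $z_{j_*}$ contributes at least $R$ times as much to $\int x^\alpha\,d|\nu|$ as all other nodes together.

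The positive and negative parts of $\nu$ have equal mass. By the same two estimates, this mass lies between positive constants depending only on $\alpha$ and $R$. Normalize both parts, and let $\pi_1$ be the one that contains $z_{j_*}$. The three inequalities follow.
\end{proof}

Both lower bounds in this paper are instances of the following criterion.

\begin{proposition}\label{prop:criterion}
There is a constant $C_1\ge1$ with the following property. Let $k$ be admissible, let $1\le N\le D$ and $C_1\le d\le D$ be integers, and let $\sigma>0$ satisfy $d\sigma^\alpha\ge C_1\max\{1,\eps N\}$. Then
\[
Q_p(n,\eps)+k\ge\frac{N}{C_0\,\max\{1,\sigma k^2\}^2\,(10d)^{2/k}}.
\]
\end{proposition}
\begin{proof}
Choose $C_*$ such that $(\frac{1+\eps}{1-\eps})^p\le1+C_*\eps$ for all $\eps\le\eps_0$. Apply Lemma~\ref{lem:priors} with $R=400\cdot4^p(1+C_*)$. In~\eqref{eq:hard}, let $\mu_b$ be the law of $\sigma x$ for $x\sim\pi_b$, and take $L=\max\{1,\sigma k^2\}$. We show that $\|A\|_{S_p}^p=\|B_0\|_{S_p}^p+\|B_1\|_{S_p}^p$ separates the hypotheses.

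By (F1), with probability at least $0.99$, the singular values of $G_0/\sqrt m$ and $G_1/\sqrt m$ lie in $[\frac12,\frac32]$. On this event, $\frac1{16}\Theta\preceq B_1B_1^\top\preceq\Theta$, so
\[
\textstyle4^{-p}\sum_i\theta_i^\alpha\le\|B_1\|_{S_p}^p\le\sum_i\theta_i^\alpha.
\]
On the same event, $\|B_0\|_{S_p}^p$ equals $\varphi(G_0)=\sum_{i=1}^N\psi(\sigma_i(G_0)/\sqrt m)^p$, where $\psi$ clips its argument to $[\frac12,\frac32]$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $\varphi$ has Lipschitz constant $\calo(\sqrt{N/m})=\calo(1)$. Let $a=\E\varphi(G_0)\le(\frac32)^pN$. By (F2), there is a constant $C'$ such that $|\varphi(G_0)-a|\le C'$ with probability at least $0.99$.

Let $a_b=\int x^\alpha\,d\pi_b$. Under $H_0$, Markov's inequality gives $\sum_i\theta_i^\alpha\le100\,d\sigma^\alpha a_0$ with probability at least $0.99$. Under $H_1$, Chebyshev's inequality and Lemma~\ref{lem:priors} give $\sum_i\theta_i^\alpha\ge\frac12d\sigma^\alpha a_1$ with probability at least $0.99$, provided $d\ge C_1$ and $C_1$ is large. Put $\Delta=\frac12\,4^{-p}d\sigma^\alpha a_1$. With probability at least $0.97$ in each case,
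\[
H_0:\ \|A\|_{S_p}^p\le a+C'+\frac{\Delta}{2(1+C_*)},\qquad H_1:\ \|A\|_{S_p}^p\ge a-C'+\Delta.
\]
The second bound exceeds $1+C_*\eps$ times the first whenever $\Delta/2>C_*\eps a+(2+C_*)C'$. This holds for large $C_1$, because $\Delta\gtrsim d\sigma^\alpha\ge C_1\max\{1,\eps N\}$.

Thresholding the output of a valid estimator thus identifies each hypothesis with probability at least $\frac23-0.03$. The two output laws are then at total variation distance greater than $0.2$, and Proposition~\ref{prop:hidden} gives the claim.
\end{proof}

\section{Schatten-$p$ norm estimation for even $p$}\label{sec:even}
In this section $p=2k$, so that $\|A\|_{S_p}^p=\tr((A^\top\!A)^k)$ is a polynomial in $A$. Only the moments of order less than $k$ can be matched.

\subsection{Query complexity lower bound}
\begin{theorem}\label{thm:even-lower}
If $p$ is even, then $Q_p(n,\eps)\gtrsim\min\{n,\ \eps^{-2}+n^{1-4/p}\eps^{-4/p}\}$.
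\end{theorem}
\begin{proof}
The function $Q_p(n,\eps)$ is at least $1$ and is nonincreasing in $\eps$. Hence~\eqref{eq:hht} implies $Q_p(n,\eps)\gtrsim\min\{n,\eps^{-2}\}$ for all $\eps\le\eps_0$. This settles the case $\eps\le n^{-1/2}$.

For $\eps>n^{-1/2}$, apply Proposition~\ref{prop:criterion} with $k=p/2$, $N=D$, $d=\lceil\eps D\rceil$, and $\sigma^\alpha=C_1$. Its conditions hold for large $n$, and it gives
\[
Q_p(n,\eps)+k\gtrsim n\,(\eps n)^{-2/k}=n^{1-4/p}\eps^{-4/p}.
\]
Since $Q_p(n,\eps)\ge1$, the constant $k$ can be absorbed.
\end{proof}
The accuracy enters through the number of altered rows. It is enough to change about $\eps n$ of them, and each changes the transcript by $\calo((q/n)^{p/4})$ in total variation.

\subsection{Query complexity upper bound}
\begin{proposition}\label{prop:even-upper}
If $p$ is even, then $\calo(\eps^{-2}+n^{1-4/p}\eps^{-4/p})$ Gaussian queries suffice.
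\end{proposition}
\begin{proof}
Draw independent Gaussian matrices $G_1,\dots,G_k\in\R^{n\times b}$, query $Y_i=AG_i$, and form
\[
T=b^{-k}\tr(Y_1Y_1^\top\cdots Y_kY_k^\top)=\tr\big((I+E_1)\Sigma\cdots(I+E_k)\Sigma\big),
\]
where $\Sigma=A^\top\!A$ and $E_i=b^{-1}G_iG_i^\top-I$. The case $A=0$ is trivial, so normalize $\tr\Sigma^k=1$. Then $T-1$ is a sum of uncorrelated terms, one for each nonempty subset of $\{1,\dots,k\}$. A subset of size $l$ contributes
\[
\tr(E_{i_1}\Sigma^{j_1}\cdots E_{i_l}\Sigma^{j_l}),\qquad j_r\ge1,\quad j_1+\dots+j_l=k.
\]
This is the inner product of $E_{i_1}\otimes\dots\otimes E_{i_l}$ with a fixed tensor of squared norm $\prod_r\tr\Sigma^{2j_r}$. The covariance operator of each $E_i$ has norm at most $2/b$, and $\tr\Sigma^{2j}\le n^{\max\{0,1-2j/k\}}$. The second moment of the term is thus at most $(2/b)^ln^{\chi}$, where $\chi=\sum_r\max\{0,1-2j_r/k\}$.

For $k=1$ this equals $2/b$. Let $k\ge2$ and $\vartheta=\frac{l-1}{k-1}\in[0,1]$. If some $j_r\ge k/2$, then $\chi\le(l-1)(1-2/k)$, and otherwise $\chi=l-2$. In both cases $\chi\le\vartheta(k-2)$, so $b^{-l}n^\chi\le(b^{-1})^{1-\vartheta}(n^{k-2}b^{-k})^\vartheta$. Summing over subsets gives
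\[
\E(T-1)^2\le3^k\max\{b^{-1},\ n^{k-2}b^{-k}\}.
\]
This is at most $\eps^2/3$ for some $b\lesssim\eps^{-2}+n^{1-2/k}\eps^{-2/k}$. By Chebyshev's inequality, $\max\{T,0\}^{1/p}$ is a valid estimate.
\end{proof}
Since $n$ Gaussian queries determine $A$ almost surely, this proves the first case of Theorem~\ref{thm:main}.

\section{Schatten-$p$ norm estimation for non-even $p$}\label{sec:noneven}
We now assume that $p$ is not an even integer. Any number of moments can then be matched, and the useful number is about $\log n$.

\subsection{Query complexity lower bound}
\begin{theorem}\label{thm:noneven-lower}
If $p$ is not even, then $Q_p(n,\eps)\gtrsim\min\{n,\ n\,(\eps\log^pn)^{-\min\{1,4/p\}}\}$.
\end{theorem}
\begin{proof}
Take $k=\lceil\log n\rceil$ and $d=D$, so that $(10d)^{2/k}\le e^2$. By monotonicity in $\eps$, we may assume $\eps k^p\ge1$. We apply Proposition~\ref{prop:criterion} twice.

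First take $N=\lfloor D/(\eps k^p)\rfloor$ and $\sigma^\alpha=C_1k^{-p}$. For large $n$, we have $N\ge1$ and $d\sigma^\alpha=C_1Dk^{-p}\ge C_1\max\{1,\eps N\}$. Since $\sigma k^2=C_1^{1/\alpha}$ is a constant,
\[
Q_p(n,\eps)+k\gtrsim n\,(\eps k^p)^{-1}.
\]
Next take $N=D$ and $\sigma^\alpha=C_1\eps$. Then $d\sigma^\alpha=C_1\eps N\ge C_1$ and $\sigma k^2=(C_1\eps k^p)^{2/p}$, so
\[
Q_p(n,\eps)+k\gtrsim n\,(\eps k^p)^{-4/p}.
\]
The larger right-hand side is at least $n/k^4$. The additive $k$ is therefore negligible.
\end{proof}
The two parameter choices account for the change at $p=4$. For $p<4$, the better choice uses a noise block of small rank whose singular values are comparable to the largest hidden ones. For $p>4$, it uses a noise block of rank proportional to $n$, and some hidden singular values may lie far above the noise.

\subsection{Log-determinants from forward matvecs}\label{sec:logdet}
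Let $\beta=\min\{\alpha,2\}$ and $\gamma=\beta/4$. For $\lambda\in[0,\infty)^n$ and $s\ge0$, define
\[
h_\lambda(s)=\sum_{i=1}^n\log(1+s\lambda_i),\qquad\tau(\lambda)=\Big(\frac1n\sum_{i=1}^n\lambda_i^\alpha\Big)^{1/\alpha}.
\]
If $\lambda_i=\sigma_i(A)^2$, then $h_\lambda(s)=\log\det(I+sA^\top\!A)$. We query $Y=AG$ with $G\in\R^{n\times q}$ Gaussian, and estimate this function by
\[
\wh h(s)=-2\log\E_u\exp\big(-\tfrac s2\,\|Yu\|^2\big),
\]
where $u$ is a uniform unit vector in $\R^q$. For a parameter $L\ge1$, call $\lambda'\in[0,\infty)^n$ \emph{consistent} if
\begin{equation}\label{eq:consistent}
|\wh h(s)-h_{\lambda'}(s)|\le\big(L\,\tau(\lambda')\,s\big)^\gamma\qquad\text{for all }s\ge0\text{ with }L\,\tau(\lambda')\,s\le1.
\end{equation}
Each candidate is tested at its own scale, so no preliminary norm estimate is required.

\begin{lemma}\label{lem:logdet}
There is a constant $C_2\ge4$ such that, if $q\ge\max\{12,\,C_2\,nL^{-\beta}\}$, the vector $\lambda$ of squared singular values of $A$ is consistent with probability at least $0.9$.
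\end{lemma}
\begin{proof}
The case $A=0$ is immediate. Otherwise, rescale $A$ so that $L\tau(\lambda)=1$. Define
\[
Z(s)=e^{(h_\lambda(s)-\wh h(s))/2},\qquad y_i(s)=\frac{s\lambda_i}{1+s\lambda_i},\qquad\omega(s)=\sum_iy_i(s)^2.
\]
We have $y_i(s)^2\le(s\lambda_i)^\beta$ and $\beta\le\alpha$. The power mean inequality gives
\begin{equation}\label{eq:omega}
\omega(s)\le nL^{-\beta}s^\beta\le q\,s^\beta/C_2\le q/4,\qquad0\le s\le1.
\end{equation}

By rotational invariance, we can write $\|Yu\|^2=\sum_i\lambda_i(g_i^\top u)^2$ with independent $g_i\sim\caln(0,I_q)$. For standard normal variables $\xi,\xi'$ with correlation $\rho$, and for $a,a'\ge0$,
\[
\E\,e^{-(a\xi^2+a'\xi'^2)/2}=\big((1+a)(1+a')-\rho^2aa'\big)^{-1/2}.
\]
Let $\rho$ be the inner product of two independent uniform unit vectors in $\R^q$. We obtain the exact identity
\[
\E\,Z(s)Z(s')=\E_\rho\,e^{\Xi},\qquad\Xi=-\tfrac12\sum_i\log\big(1-\rho^2y_i(s)y_i(s')\big).
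\]
Apply $ss'\partial_s\partial_{s'}$ and set $s'=s$. Differentiation under the expectation is valid because, locally in $s$, both $Z$ and $Z'$ are bounded by polynomials in $\|G\|$. We use $sy_i'=y_i(1-y_i)$ and $1-y_i\le1-\rho^2y_i^2$. At $s'=s$, these give
\[
0\le s\,\partial_s\Xi=\frac{\rho^2}2\sum_i\frac{y_i^2(1-y_i)}{1-\rho^2y_i^2}\le\frac{\rho^2\omega}2,\qquad
ss'\partial_s\partial_{s'}\Xi=\frac{\rho^2}2\sum_i\frac{y_i^2(1-y_i)^2}{(1-\rho^2y_i^2)^2}\le\frac{\rho^2\omega}2.
\]
Also $1-\rho^2y_i^2\ge(1-\rho^2)^{y_i^2}$, so $e^\Xi\le(1-\rho^2)^{-\omega/2}$. By~\eqref{eq:omega} and $q\ge12$, we have $(q-3-\omega)/2\ge q/4$. Hence (F3) yields, for $0\le s\le1$,
\[
\E\big(sZ'(s)\big)^2\le\int_{-1}^1\sqrt q\,e^{-q\rho^2/4}\Big(\frac{\rho^2\omega}2+\frac{\rho^4\omega^2}4\Big)d\rho\lesssim\frac{\omega(s)}q\le\frac{s^{4\gamma}}{C_2}.
\]

It follows that $X=\int_0^1s^{-\gamma}|Z'(s)|\,ds$ satisfies $\E X\lesssim C_2^{-1/2}$. For large $C_2$, Markov's inequality gives $X\le\frac14$ with probability at least $0.9$. Since $Z(0)=1$, on this event $|Z(s)-1|\le s^\gamma/4$ for all $s\in[0,1]$. Thus $|\wh h(s)-h_\lambda(s)|=2|\log Z(s)|\le s^\gamma$.
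\end{proof}

\subsection{Query complexity upper bound}
It remains to show that $h_\lambda$ on $[0,1]$ nearly determines $\sum_i\lambda_i^\alpha$. This step is deterministic.

\begin{lemma}\label{lem:stability}
There is a constant $C_3$ with the following property. Let $\lambda,\lambda'\in[0,\infty)^n$ satisfy $\sum_i\lambda_i^\alpha\le n$, $\sum_i(\lambda_i')^\alpha\le n$, and $|h_\lambda(s)-h_{\lambda'}(s)|\le2s^\gamma$ for $0\le s\le1$. Then
\[
\Big|\sum_i\lambda_i^\alpha-\sum_i(\lambda_i')^\alpha\Big|\le\frac{C_3\,n}{\log^pn}.
\]
\end{lemma}
\begin{proof}
Write $\langle f\rangle=\sum_if(\lambda_i)-\sum_if(\lambda_i')$. Let $\phi_s(x)=sx/(1+sx)$ and $g_j(s)=\langle\phi_s^{\,j}\rangle$, so that $|g_j(s)|\le n$. Set
\[
\zeta=\frac{\gamma}{4\alpha}\le\frac1{16},\qquad\delta=6^{-2/\zeta},\qquad r=\lceil\zeta\log_6n\rceil,\qquad s_0=n^{-(1+\zeta)/\alpha}.
\]
Then $\delta^r\le n^{-2}$, $6^r\le6n^\zeta$, and $s_0^\gamma\ge1/n$.

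We first bound $g_j(s)$ for $s_0\le s\le1$. For $0\le w\le\delta$,
\[
\sum_{j\ge1}\frac{g_j(s)}j\,w^j=-\langle\log(1-w\phi_s)\rangle=(h_\lambda-h_{\lambda'})(s)-(h_\lambda-h_{\lambda'})(s-sw).
\]
The right-hand side is at most $4s^\gamma$ in absolute value. The terms with $j>r$ contribute at most $n\delta^r\le s^\gamma$. The first $r$ terms thus form a polynomial bounded by $5s^\gamma$ on $[0,\delta]$. By (F4),
\begin{equation}\label{eq:gj}
|g_j(s)|\le30\,j\,\delta^{-j}\,n^\zeta s^\gamma,\qquad1\le j\le r,\quad s_0\le s\le1.
\end{equation}

Let $\ell=\lfloor\alpha\rfloor+1$. Since $0<\alpha<\ell$, a change of variables shows that $\int_0^\infty\phi_s(x)^\ell s^{-\alpha-1}ds$ is a positive constant times $x^\alpha$. It therefore suffices to bound $\int_0^\infty g_\ell(s)\,s^{-\alpha-1}ds$. We consider three ranges.

{\bf Range 1:} $0<s<s_0$. Both $\sum_i\lambda_i^\ell$ and $\sum_i(\lambda_i')^\ell$ are at most $n^{\ell/\alpha}$, so $|g_\ell(s)|\le s^\ell n^{\ell/\alpha}$. The contribution is $\calo(n^{\ell/\alpha}s_0^{\ell-\alpha})=\calo(n^{1-\zeta(\ell-\alpha)/\alpha})$.

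{\bf Range 2:} $s_0\le s\le1$. For large $n$ we have $\ell\le r$. By~\eqref{eq:gj}, the contribution is $\calo(n^\zeta s_0^{\gamma-\alpha})$, and $n^\zeta s_0^{\gamma-\alpha}=n^{\zeta+(1+\zeta)(1-4\zeta)}\le n^{1-2\zeta}$.

{\bf Range 3:} $s>1$. In the variable $y=\phi_1(x)\in[0,1)$, we have $\phi_s(x)=sy/(1+(s-1)y)$. This function has its pole at $y=-a$, where $a=1/(s-1)$. For an integer $k\ge1$, put
\[
P_s(y)=\frac{sy}{1+(s-1)y}\,\Big(1-\frac{T_k(1-2y)}{T_k(1+2a)}\Big).
\]
The second factor cancels the pole. Thus $P_s$ is a polynomial of degree $k$, with $P_s(0)=0$ and $|P_s|\le2$ on $[0,1]$. Moreover,
\[
T_k(1+2a)\ge\tfrac12(1+2\sqrt a)^k\ge\tfrac12(1+2/\sqrt s)^k\ge\tfrac12e^{k/\sqrt s},
\]
so $|P_s(y)-\phi_s(x)|\le2e^{-k/\sqrt s}$. Define $\Psi(y)=\int_1^\infty P_s(y)^\ell s^{-\alpha-1}ds$. This is a polynomial of degree at most $\ell k$, with $\Psi(0)=0$ and $|\Psi|\le2^\ell/\alpha$ on $[0,1]$. Uniformly in $x\ge0$,
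\[
\Big|\int_1^\infty\phi_s(x)^\ell s^{-\alpha-1}ds-\Psi(\phi_1(x))\Big|\lesssim\int_1^\infty e^{-k/\sqrt s}s^{-\alpha-1}ds\lesssim k^{-2\alpha}=k^{-p}.
\]
If $\ell k\le r$, then (F4) and~\eqref{eq:gj} at $s=1$ give $|\langle\Psi\circ\phi_1\rangle|\lesssim k\,(6/\delta)^{\ell k}n^\zeta$. Choose $k=\lfloor c\log n\rfloor$, with a constant $c>0$ so small that $\ell k\le r$ and $k\,(6/\delta)^{\ell k}\le\sqrt n$. The contribution of this range is then $\calo(nk^{-p}+n^{1/2+\zeta})$.

All three contributions are $\calo(n/\log^pn)$.
\end{proof}

\begin{theorem}\label{thm:noneven-upper}
If $p$ is not even, then $\calo\big(\min\{n,\ n\,(\eps\log^pn)^{-\min\{1,4/p\}}\}\big)$ Gaussian queries suffice.
\end{theorem}
\begin{proof}
We can always recover $A$ from $n$ Gaussian queries. Define $L$ by
\[
L^\alpha=\min\{1,p\}\,\eps\log^pn\,/\,C_3.
\]
If $L<1$, then $\eps\log^pn\lesssim1$, and $n$ queries are within the stated bound. Otherwise, take $q=\max\{12,\lceil C_2nL^{-\beta}\rceil\}$. Since $\beta/\alpha=\min\{1,4/p\}$, we have $q\lesssim n\,(\eps\log^pn)^{-\min\{1,4/p\}}$. Output
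\[
\wh a=\inf\Big\{\big(\textstyle\sum_i(\lambda_i')^\alpha\big)^{1/p}:\ \lambda'\text{ is consistent}\Big\},
\]
or $0$ if no vector is consistent. The pairs $(Y,\lambda')$ satisfying~\eqref{eq:consistent} form a closed set, and the objective has compact sublevel sets, so $\wh a$ is measurable.

By Lemma~\ref{lem:logdet}, the true vector $\lambda$ is consistent with probability at least $0.9$. On this event $\wh a\le\|A\|_{S_p}$, which settles the case $A=0$. For $A\ne0$, the estimator is homogeneous in $A$, so we may assume $L\tau(\lambda)=1$. Then $\sum_i\lambda_i^\alpha=nL^{-\alpha}\le n$.

Let $\lambda'$ be any consistent vector with $\tau(\lambda')\le\tau(\lambda)$. By~\eqref{eq:consistent}, both $h_\lambda$ and $h_{\lambda'}$ are within $s^\gamma$ of $\wh h$ on $[0,1]$. Lemma~\ref{lem:stability} gives
\[
\sum_i(\lambda_i')^\alpha\ge\Big(1-\frac{C_3L^\alpha}{\log^pn}\Big)\sum_i\lambda_i^\alpha=\big(1-\min\{1,p\}\,\eps\big)\,\|A\|_{S_p}^p\ge(1-\eps)^p\,\|A\|_{S_p}^p.
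\]
Hence $(1-\eps)\|A\|_{S_p}\le\wh a\le\|A\|_{S_p}$.
\end{proof}
Theorems~\ref{thm:noneven-lower} and~\ref{thm:noneven-upper} give the last two cases of Theorem~\ref{thm:main} and complete its proof.

\begin{remark}\rm
Theorem~\ref{thm:noneven-upper} concerns the number of matvecs, which is the only cost in the TF model. We make no claim about the arithmetic cost or numerical stability of computing $\wh a$. The constants in Theorem~\ref{thm:main} also cannot be uniform in $p$, since the rate changes discontinuously at the even integers.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
We have determined the TF query complexity of every Schatten-$p$ norm with $0<p<\infty$, up to constant factors. It is bounded independently of the dimension only for $p=2$ and $p=4$. Larger even exponents cost a sublinear power of $n$ at fixed accuracy. For all other exponents, the best saving over reading the whole matrix at fixed accuracy is a factor of order $(\log n)^{\min\{p,4\}}$. Adaptive queries do not change any of these rates.

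Several questions remain. Can the rate in Theorem~\ref{thm:noneven-upper} be attained by a fast and stable algorithm? What is the complexity when $p$ approaches an even integer as $n$ grows? Finally, how quickly does the number of forward matvecs needed for the nuclear norm fall when a small number of products with $A^\top$ is allowed?

\end{document}
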